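# Sparse Chebyshev interpolation by division with remainder

Claude

*Autonomous unpublished manuscript*

Let $1\le M<N$, and let $h$ be a real polynomial of degree at most $2N-1$ that is a linear combination of $M$ Chebyshev polynomials of first kind. Potts and Tasche proved that $h$ can be reconstructed from the $2M$ exact samples $h(\cos\frac{k\pi}{2N-1})$, $k=0,\ldots,2M-1$. We give a constructive proof of a few lines. It takes any nonzero solution of one underdetermined linear system and obtains every Chebyshev coefficient of $h$, zero or not, from a single division with remainder. The proof needs no matrix factorization, no rank argument and no computation of roots or eigenvalues. It also works if $M$ is only an upper bound for the number of terms. A variant covers Chebyshev polynomials of second kind up to degree $2N-3$.

*Key words and phrases:* Sparse interpolation, Chebyshev basis, Chebyshev grid, division with remainder, linear functional, Prony method.

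*AMS Subject Classifications:* 65D05, 41A45.

## 1 Introduction

Sparse interpolation asks for a function with few terms in a given basis, using a number of samples that depends only on the number of terms. We consider the *Chebyshev-1 basis*, formed by the polynomials $T_n$ of exact degree $n$ with $T_n(\cos t)=\cos nt$. Let $1\le M<N$ be integers. A real polynomial

$$h=\sum_{n=0}^{2N-1}b_n\,T_n=\sum_{j=1}^{M}c_j\,T_{n_j}\qquad(0\le n_1<\ldots<n_M<2N) \tag{1.1}$$

with all $c_j=b_{n_j}\ne0$ is called *$M$-sparse*. Potts and Tasche [12, Theorem 2.6] showed that the degrees $n_j$ and the coefficients $c_j$ can be reconstructed from $2M$ samples on a Chebyshev grid of $[-1,1]$. For sampling points in $[1,\infty)$, the problem had been solved by Lakshman and Saunders [11].

The proof in [12] follows Prony's method and has four steps.

1. The Prony polynomial, whose roots encode the $n_j$, is shown to solve a linear system formed from the samples.
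2. The matrix of this system is factorized into Vandermonde-like and diagonal matrices, which shows that the solution is unique.
3. The roots are computed and converted into the $n_j$.
4. The $c_j$ are found from a second linear system, which is again shown to be nonsingular.

Compact proofs with these four steps are given by Derevianko, Plonka and Razavi [4, Theorem 2.1] for cosine sums on a shifted grid, and by Stampfer and Plonka [13, Theorem 3.1] for sums of eigenfunctions. Arnold and Kaltofen [1] reduce the problem to Prony's method for Laurent polynomials. Hubert and Singer [8] and Kunis, Römer and von der Ohe [10] place it in general algebraic frameworks. All these approaches first locate the $n_j$ and then determine the $c_j$. If only uniqueness is wanted, there is a standard short argument: the difference of two solutions lies in the kernel of a Vandermonde-like matrix (cf. [6, Section 2.2]). As a reconstruction method, however, it offers only a search through the $\binom{2N}{M}$ possible sets of degrees.

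The proof below is about as short as that uniqueness argument, yet it ends in an explicit formula,

$$b_n=\Lambda(\ell_n\bmod q)\qquad(n=0,\ldots,2N-1).$$

Here $\Lambda$ is a linear functional whose required values are read off from the samples, $\ell_n$ is a Lagrange polynomial of the grid, and $q$ is given by an arbitrary nonzero solution of $M$ homogeneous equations in $M+1$ unknowns. The system is the one from step 1, but its solvability follows by counting. We never need to identify $q$, so none of the four steps has to be carried out. Apart from linear algebra, the only tools are division with remainder and Lagrange interpolation.

The ingredients have earlier sources. Encoding the samples by a linear functional is the viewpoint of [8], and $q$ is a formal orthogonal polynomial in the sense of [3]. Dividing by an orthogonal polynomial is Jacobi's argument for Gaussian quadrature [9]. The closest idea is Blahut's transform decoding [2], which avoids root finding by continuing the data with a linear recurrence. The expression of recurrent sequences by polynomial remainders is used by Fiduccia [5]. Accepting any nonzero solution of a linear system is familiar from the Berlekamp–Welch decoder, see [7]. Our contribution is the combination of these ideas into a one-step proof of the theorem of [12], which we have not found in the literature. All results concern exact data, and we make no claim about numerical stability.

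Section 2 contains the complete proof. Section 3 treats the case where only a bound for $M$ is known, and Section 4 treats Chebyshev polynomials of second kind. Two examples follow in Section 5.

We write $\Pi_d$ for the space of real polynomials of degree at most $d$. For polynomials $f$ and $q\neq0$, the remainder of $f$ on division by $q$ is denoted by $f\bmod q$. It is zero or has degree less than $\deg q$.

## 2 Reconstruction for given Chebyshev-1 sparsity

The *Chebyshev grid* consists of the $2N$ distinct points

$$u_n:=\cos\frac{n\pi}{2N-1}\qquad(n=0,\ldots,2N-1).$$

Let $\ell_n\in\Pi_{2N-1}$ be the Lagrange polynomial that equals $1$ at $u_n$ and vanishes at the other grid points. The task is to recover (1.1) from the samples $h_k:=h(u_k)$, $k=0,\ldots,2M-1$. We start with an observation on functionals with $M$ nodes.

**Lemma 2.1** *Let $\Lambda f=\sum_{j=1}^M c_j\,f(x_j)$ with distinct $x_j\in\mathbb R$ and arbitrary $c_j\in\mathbb R$. Let $q\ne0$ be a polynomial with $\Lambda(qp)=0$ for all $p\in\Pi_{M-1}$. Then every polynomial $f$ satisfies*

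$$\Lambda f=\Lambda(f\bmod q).$$

*Proof.* Write $f=qs+(f\bmod q)$, and let $p\in\Pi_{M-1}$ interpolate $s$ at $x_1,\ldots,x_M$. Then $\Lambda(qs)=\Lambda(qp)=0$. ∎

We apply this to the functional associated with (1.1),

$$\Lambda f:=\sum_{n=0}^{2N-1}b_n\,f(u_n)=\sum_{j=1}^M c_j\,f(u_{n_j}). \tag{2.1}$$

**Theorem 2.2** *Let $1\le M<N$, and let $h$ be an $M$-sparse polynomial (1.1). Then the degrees $n_j$ and the coefficients $c_j$ can be reconstructed from $h_0,\ldots,h_{2M-1}$. More precisely, these samples determine $\Lambda$ on $\Pi_{2M-1}$, the system*

$$\Lambda(q\,T_k)=0\qquad(k=0,\ldots,M-1) \tag{2.2}$$

*has a nonzero solution $q\in\Pi_M$, and every such solution gives*

$$b_n=\Lambda(\ell_n\bmod q)\qquad(n=0,\ldots,2N-1). \tag{2.3}$$

*Proof.* Since $T_k(u_n)=\cos\frac{kn\pi}{2N-1}=T_n(u_k)$, we have $\Lambda T_k=h_k$. Hence $\Lambda$ is known on $\Pi_{2M-1}$, which contains all products $q\,T_k$ in (2.2). So (2.2) is a known system of $M$ homogeneous linear equations for the $M+1$ coefficients of $q$, and it has a nonzero solution.

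As $T_0,\ldots,T_{M-1}$ span $\Pi_{M-1}$, Lemma 2.1 gives $b_n=\Lambda\ell_n=\Lambda(\ell_n\bmod q)$. The last value is known, because $\ell_n\bmod q\in\Pi_{M-1}$. The nonzero $b_n$ are the $c_j$, and their indices are the $n_j$. ∎

This completes the proof of [12, Theorem 2.6]. With $2\,T_kT_l=T_{k+l}+T_{|k-l|}$, it translates into the following procedure, which uses only rational operations on the samples and the grid points.

**Algorithm 2.3** *(Sparse Chebyshev-1 interpolation by division)*

*Input:* $M$, $N$ and $h_k=h(u_k)$ for $k=0,\ldots,2M-1$.

1. Find any nonzero solution $(q_l)_{l=0}^M$ of
$$\sum_{l=0}^M\big(h_{k+l}+h_{|k-l|}\big)\,q_l=0\qquad(k=0,\ldots,M-1),$$
and put $q:=\sum_{l=0}^M q_l\,T_l$.
2. For $n=0,\ldots,2N-1$, write $\ell_n\bmod q=\sum_{k=0}^{M-1}r_{n,k}\,T_k$ and put $b_n:=\sum_{k=0}^{M-1}r_{n,k}\,h_k$.

*Output:* The indices $n_j$ and the values $c_j$ of the nonzero $b_n$.

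Step 2 runs through all $2N$ indices, which is wasteful for $N\gg M$. The usual Prony reconstruction avoids this, and it is also a consequence of Lemma 2.1.

**Corollary 2.4** *Under the assumptions of Theorem 2.2, every nonzero solution $q\in\Pi_M$ of (2.2) has degree $M$ and the simple roots $x_j=u_{n_j}$, $j=1,\ldots,M$. With $p_j(x):=q(x)/(x-x_j)\in\Pi_{M-1}$, we have*

$$n_j=\frac{2N-1}{\pi}\,\arccos x_j,\qquad c_j=\frac{\Lambda p_j}{p_j(x_j)}.$$

*Proof.* Lemma 2.1 gives $c_j\,q(x_j)=\Lambda(q\,\ell_{n_j})=0$. Since $c_j\neq0$, the nonzero polynomial $q\in\Pi_M$ vanishes at the $M$ distinct points $x_j$. These are therefore all its roots, and they are simple. Finally, (2.1) gives $\Lambda p_j=c_j\,p_j(x_j)$ with $p_j(x_j)\ne0$. ∎

**Remark 2.5** The Toeplitz-plus-Hankel matrix $(h_{k+l}+h_{|k-l|})_{k,l=0}^{M-1}$ of [12] is nonsingular, since a nonzero kernel vector would give a nonzero solution of (2.2) of degree less than $M$. Thus this fact, on which the earlier proof rests, is here a by-product. □

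## 3 Reconstruction from a bound for the Chebyshev-1 sparsity

The proof of Theorem 2.2 did not use that the $c_j$ are nonzero. Unknown sparsity therefore needs no further argument.

**Theorem 3.1** *Let $1\le L\le N$, and let $h=\sum_{n=0}^{2N-1}b_nT_n$ have at most $L$ nonzero coefficients. Then Algorithm 2.3, with $L$ in place of $M$, recovers all $b_n$ from $h_0,\ldots,h_{2L-1}$.*

*Proof.* Add terms with zero coefficients until $h$ is written with exactly $L$ distinct degrees $n_j<2N$. Lemma 2.1 allows zero coefficients, and $L\le N$ ensures that $u_0,\ldots,u_{2L-1}$ belong to the grid. So the proof of Theorem 2.2 applies with $L$ in place of $M$. ∎

If $h$ has fewer than $L$ terms, then $q$ may have multiple, nonreal or off-grid roots. They do not affect (2.3) and need not be detected.

## 4 Reconstruction in the Chebyshev-2 basis

The Chebyshev polynomials of second kind have exact degree $n$ and satisfy $U_n(\cos t)\,\sin t=\sin((n+1)t)$. Sparse interpolation in this basis is studied in [12, Section 4]. Our argument carries over with a different functional. Put $\theta:=\frac{\pi}{2N-1}$.

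**Theorem 4.1** *Let $1\le M<N$, and let the real polynomial $h=\sum_{n=0}^{2N-3}b_nU_n$ have at most $M$ nonzero coefficients. Then all $b_n$ can be reconstructed from $h(u_1),\ldots,h(u_{2M})$.*

*Proof.* The functional

$$\tilde\Lambda f:=\sum_{n=0}^{2N-3}b_n\,\sin((n+1)\theta)\,f(u_{n+1})$$

has the form required in Lemma 2.1, after adding zero terms if necessary. For $k=1,\ldots,2M$ we have

$$\tilde\Lambda\,U_{k-1}=\sum_{n=0}^{2N-3}b_n\,\sin(k(n+1)\theta)=\sin(k\theta)\,h(u_k).$$

Hence $\tilde\Lambda$ is known on $\Pi_{2M-1}$. As before, we can compute a nonzero $q\in\Pi_M$ with $\tilde\Lambda(qp)=0$ for all $p\in\Pi_{M-1}$. Lemma 2.1 gives

$$b_n\,\sin((n+1)\theta)=\tilde\Lambda\,\ell_{n+1}=\tilde\Lambda(\ell_{n+1}\bmod q)\qquad(n=0,\ldots,2N-3).$$

The right-hand side is known, and the sine is positive because $0<(n+1)\theta<\pi$. ∎

## 5 Examples

Both examples use $N=3$, so that $u_n=\cos\frac{n\pi}{5}$, and exact arithmetic.

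**Example 5.1** Let $M=2$ and $(h_0,h_1,h_2,h_3)=(2,\frac12,-\frac12,\frac12)$. Step 1 of Algorithm 2.3 leads to

$$4q_0+q_1-q_2=0,\qquad 2q_0+3q_1+2q_2=0,$$

with the solution $q=T_0-2T_1+2T_2=4x^2-2x-1$. The remainders $\ell_n\bmod q$ vanish for $n=0,2,4,5$, and

$$\ell_1\bmod q=\frac{\sqrt5-1}{2\sqrt5}\,T_0+\frac{2}{\sqrt5}\,T_1,\qquad \ell_3\bmod q=\frac{\sqrt5+1}{2\sqrt5}\,T_0-\frac{2}{\sqrt5}\,T_1.$$

Replacing $T_0$ by $h_0=2$ and $T_1$ by $h_1=\frac12$ gives $b_1=b_3=1$. Thus $h=T_1+T_3$. □

**Example 5.2** Let $h=T_0$, and overestimate its sparsity by $L=2$. All samples equal $1$, and (2.2) reduces to $q(1)=0$. We may choose $q=(x-1)^2$, which has a double root. Then $\ell_n\bmod q=\ell_n(1)+\ell_n'(1)\,(x-1)$. Since $\Lambda 1=1$ and $\Lambda(x-1)=0$, formula (2.3) gives $b_n=\ell_n(1)$. This equals $1$ for $n=0$ and vanishes otherwise, as required. □
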